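# Finite-Length Bounds with a Polynomial Gap for Markovian Joint Source-Channel Coding above the Critical Rate, and Erasure Channels That Force the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaguchi and Hayashi bounded the error probability of Markovian joint source-channel coding by Rényi entropy rates and eigenvector correction terms. Even when their exponents match, their bounds differ by a factor $e^{\Theta(\sqrt n)}$. Let $\Delta$ bound the correction terms. Under their Assumption 2, above the critical rate, with positive dispersion and known initial states, we reduce this factor to $n^{O(1+\Delta)}$ using the same data. We then show that this order is optimal. For every $\Delta>0$, there are stationary Markovian erasure channels, depending on $n$, that have all the Rényi entropy rates of a memoryless erasure channel and whose error prefactor is at most $n^{-1/2-c\Delta+o(1)}$. Here $c>0$ is an absolute constant.

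**Index Terms.** Markov chain, joint source-channel coding, finite-length analysis, large deviation, Perron–Frobenius eigenvector

## I. Introduction

A finite-length bound should be cheap to evaluate and close to the true error probability. For a Markov chain, the cheap quantities are the Perron–Frobenius eigenvalue and eigenvector of a tilted transition matrix. The eigenvalue gives a Rényi entropy rate. The logarithmic spread of the eigenvector, for which we write $\Delta$, gives a correction that does not grow with the blocklength $n$. We ask how accurately these data determine the error probability.

For Markovian sources and additive noise, the paper [4] studied the error exponent $E$, and the paper [5] studied moderate deviations. Building on [2], [3], Yaguchi and Hayashi [1] derived finite-length bounds of complexity $O(1)$ for conditional additive channels. Under their Assumption 2 and above the critical rate, their direct bound is a constant times $e^{-nE}$. Their converse uses one change of measure, whose parameter must overshoot by order $n^{-1/2}$. With positive dispersion, it therefore loses a factor $e^{\Theta(\sqrt n)}$.

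Two other approaches are available. Markov types [6] lose only a polynomial factor, but its degree grows with the alphabets. The papers [8], [9] give the exact prefactor, of order $n^{-1/2}$, for tail probabilities of a fixed chain as $n\to\infty$. The eigenvector spread also controls the Chernoff upper bound of [7]. These results suggest that a finite-length bound with the memoryless prefactor might hold, up to a constant depending on $\Delta$. This is false for every $\Delta>0$.

Our contribution has two parts, summarized in Tables I and II.

First, we sharpen both bounds of [1], for known initial states and positive dispersion. The converse loses only $n^{O(1+\Delta)}$. Under Assumption 2 and above the critical rate, the direct bound gains a small power of $n$. The constants depend on $\Delta$ and on local bounds for the curvature of the entropy rates, and not on the alphabets.

Second, we construct stationary erasure channels showing that the extreme degrees of the prefactor are $\Theta(1+\Delta)$ and $e^{-\Theta(1+\Delta)}$. Thus neither improvement can be pushed beyond these orders by a bound that uses only the entropy rates and $\Delta$. The channels depend on $n$, as they must by [8], [9].

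**Table I. Comparison of lower bounds on error or tail probabilities**

| Method | Loss against $e^{-nE}$ | Explicit at finite $n$ |
|---|---|---|
| Markov types [6] | Polynomial, degree growing with the alphabets | Yes |
| Exact tail asymptotics [8], [9] | $\Theta(\sqrt n)$ for a fixed chain | No |
| [1], [2], [3] | $e^{\Theta(\sqrt n)}$ | Yes |
| Theorem 2 | $n^{O(1+\Delta)}$ | Yes |

**Table II. Summary of results**

| | Finite-length bound | Extreme degree for erasure channels (Theorem 3) |
|---|---|---|
| Direct | Theorem 1 | $e^{-\Theta(1+\Delta)}$ |
| Converse | Theorem 2 | $\Theta(1+\Delta)$ |

We work on geometrically shrinking time scales, an idea taken from the study of controlled martingales. Gurel-Gurevich, Peres and Zeitouni [11] used it to obtain anomalous local probabilities, and polynomial delocalization goes back to de la Rue [12]. Those papers constrain one-step variances. Our examples must preserve an entire eigenvalue function exactly, while keeping the eigenvectors bounded at every tilt.

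Section II recalls the information measures. Section III proves two tail estimates, and Section IV applies them to coding. Section V contains the examples.

## II. Information Measures for Transition Matrices

All alphabets are finite and logarithms are natural. The Perron–Frobenius eigenvector of a matrix $T$ is the positive vector $v$ with $\sum_aT(a|a')v(a)=\lambda v(a')$. We write $\operatorname{osc}v=\log(\max v/\min v)$.

Let $W_{\rm s}$ on $\mathcal M$ and $W_{\rm c}$ on $\mathcal X\times\mathcal Z$ be irreducible and aperiodic. Fix a transition matrix $V$ on $\mathcal Z$ that allows every transition of $Z$ allowed by $W_{\rm c}$. For $\theta<1$, consider the matrices
$$W_{\rm s}(m|m')^{1-\theta},\qquad W_{\rm c}(x,z|x',z')^{1-\theta}V(z|z')^\theta .$$
Denote their Perron–Frobenius eigenvalues by $e^{\phi_{\rm s}(\theta)},e^{\phi_{\rm c}(\theta)}$ and their eigenvectors by $v_{{\rm s},\theta},v_{{\rm c},\theta}$. In the notation of [1], $\phi_{\rm s}(\theta)=\theta H^{W_{\rm s}}_{1-\theta}(M)$ and $\phi_{\rm c}(\theta)=\theta H^{W_{\rm c}|V}_{1-\theta}(X|Z)$. Put
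$$\Delta(\theta)=\operatorname{osc}v_{{\rm s},\theta}+\operatorname{osc}v_{{\rm c},\theta}.$$

**Definition 1 (Assumptions of [1]).** Assumption 1 says that $\sum_xW_{\rm c}(x,z|x',z')$ does not depend on $x'$. Assumption 2 says that either $|\mathcal Z|=1$, or $\sum_xW_{\rm c}(x,z|x',z')^{1-\theta}$ does not depend on $x'$ for any $\theta<1$.

In the second case of Assumption 2, let $\nu$ and $r$ be the Perron–Frobenius eigenvalue and eigenvector of
$$K_\theta(z|z')=\Big(\sum_xW_{\rm c}(x,z|x',z')^{1-\theta}\Big)^{1/(1-\theta)},$$
and set $V_\theta(z|z')=K_\theta(z|z')r(z)/(\nu r(z'))$. For $V=V_\theta$, substitution gives
$$\phi_{\rm c}(\theta)=(1-\theta)\log\nu,\qquad v_{{\rm c},\theta}(x,z)=r(z)^{1-\theta}.\tag{1}$$
When $|\mathcal Z|=1$, put $V_\theta=1$. In both cases, $V_\theta$ attains $H^{W_{\rm c},\uparrow}_{1-\theta}=\max_VH^{W_{\rm c}|V}_{1-\theta}$ [2].

The quantity $\Delta(\theta)$ is already present in [1, Sec. II-B]. Under Assumption 1, with $V$ the marginal transition matrix, it is the sum of the two widths $\overline\delta-\underline\delta$. With $V=V_{\theta'}$, its channel part is at most $\overline\zeta-\underline\zeta$.

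## III. Tail Probabilities of Regular Sequences

### A. Preparation

Let $g_1,\dots,g_N$ be adapted random variables on a finite probability space. Associate with them smooth functions $\phi_i$ and numbers $b_i\ge0$. For a block $B$ of consecutive indices, let $S_B,\Lambda_B,\sigma_B^2$ be the sums of $g_i,\phi_i,b_i$ over $B$. We omit the subscript for the full block and put $b=\max_i b_i$.

**Definition 2.** The sequence is *regular at* $\theta_0>0$, with parameters $\eta,\Delta>0$ and $\kappa\ge1$, if $\sigma^2>0$ and the following holds. For $|\theta-\theta_0|\le\eta$, every $i$, every block $B$ and every history preceding $B$,
$$b_i/\kappa\le\phi_i''(\theta)\le b_i,\qquad \big|\log\mathsf E[e^{\theta S_B}\mid\text{history}]-\Lambda_B(\theta)\big|\le\Delta.\tag{2}$$

**Lemma 1.** Let $D>0$ and $m\eta^2\ge2(1+D)$. If $\mathsf Ee^{u\xi}\le e^{D+mu^2/2}$ for $|u|\le\eta$, then
$$\mathsf E\xi^2\le m\big(1+D+\sqrt{D(2+D)}\big)\le2m(1+D).$$

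*Proof.* Put $q=\sqrt{D(2+D)}$ and choose $u\in(0,\eta]$ with $mu^2/2=q$. The function $\cosh\sqrt t$ is convex, so $\cosh(u\sqrt{\mathsf E\xi^2})\le e^{D+q}$. Comparing derivatives shows that $\log\cosh t\ge\sqrt{1+t^2}-1$. Hence
$$u^2\mathsf E\xi^2\le(1+D+q)^2-1=2q(1+D+q).\qquad∎$$

### B. Direct part

Define
$$A=1+3\Delta,\qquad m_0=b+1024\kappa^2A/\eta^2,\qquad\beta=e^{-514\kappa^2A}.$$

**Lemma 2.** If the sequence is regular at $\theta_0$, then for every real $x$,
$$\mathsf E\,e^{\theta_0(S-x)-\eta|S-x|}\le e^{\Lambda(\theta_0)-\theta_0x+\Delta}\,(2m_0/\sigma^2)^\beta .$$

*Proof.* Let $\mathsf P_*$ have density proportional to $e^{\theta_0S}$. By (2), it suffices to prove $\mathsf E_*e^{-\eta|S-x|}\le(2m_0/\sigma^2)^\beta$. We may assume $\sigma^2\ge2m_0$.

Consider a block with $m=\sigma_B^2\ge m_0$, and put $\xi=S_B-\Lambda_B'(\theta_0)$. Apply (2) to $B$, to the block of all later indices, and to their union. Conditionally on any history,
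$$-3\Delta+\frac{mu^2}{2\kappa}\le\log\mathsf E_*e^{u\xi}\le3\Delta+\frac{mu^2}2\qquad(|u|\le\eta).$$
Lemma 1 gives $\mathsf E_*\xi^2\le2Am$. For $u=16\kappa\sqrt{A/m}\le\eta/2$, we have
$$\mathsf E_*e^{\pm u\xi}\ge2e^{64\kappa A},\qquad \mathsf E_*e^{\pm2u\xi}\le e^{3\Delta+512\kappa^2A}.$$
The Paley–Zygmund inequality then yields, for each sign,
$$\mathsf P_*\{\pm\xi\ge4\sqrt{Am}\}\ge e^{-512\kappa^2A}=:2\delta.\tag{3}$$

Starting from the end, cut off blocks $B_0,\dots,B_{J-1}$ with $16^jm_0\le\sigma^2_{B_j}\le2\cdot16^jm_0$ for as long as possible. Since $b\le m_0$, the process stops with $\sigma^2\le2\cdot16^Jm_0$. Put
$$w_j=2\cdot4^j\sqrt{Am_0},\qquad\psi_j(z)=\min\{1,w_j^2/z^2\}.$$
The variable $\xi_j$ of block $B_j$ satisfies $\mathsf E_*\xi_j^2\le w_j^2$. We claim that, conditionally on any history,
$$\mathsf E_*\psi_j(z+\xi_j)\le(1-\delta)\psi_{j+1}(z).$$
If $|z|\le w_{j+1}$, then (3) gives $|z+\xi_j|\ge2w_j$ with probability at least $2\delta$, which suffices. If $|z|>w_{j+1}$, Chebyshev's inequality bounds the left side by
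$$4w_j^2/z^2+\mathsf P_*\{|\xi_j|>|z|/2\}\le8w_j^2/z^2=\psi_{j+1}(z)/2.$$

Iterating the claim gives $\mathsf E_*\psi_0(S-x)\le e^{-\delta J}$. Finally, $e^{-\eta|z|}\le\psi_0(z)$ because $\eta w_0\ge1$, and $\delta/\log16\ge\beta$. ∎

### C. Converse part

Define
$$\gamma(\Delta)=\tfrac12\big(\sqrt{1+\Delta}+2\sqrt\Delta\big)^2 .$$
We also use the constants
$$\chi=(\sqrt\Delta+\sqrt{1+\Delta})^2,\qquad\epsilon=2\sqrt{\Delta/\chi}<1,\qquad\alpha=\frac{\kappa\chi\epsilon}2,\qquad\tau=\frac{128\kappa(1+\alpha)}{\epsilon^2\eta^2},$$
$$w=\frac\eta2\Big(\tau+\frac b\epsilon\Big),\qquad L=\kappa\gamma(\Delta)\log\Big(1+\frac{\sigma^2}\tau\Big)+\Delta+\alpha .$$

**Lemma 3.** If the sequence is regular at $\theta_0$, then
$$\mathsf P\{|S-\Lambda'(\theta_0)|\le w\}\ge\exp\big(\Lambda(\theta_0)-\theta_0\Lambda'(\theta_0)-\theta_0w-L\big).$$

*Proof.* We change the tilt logarithmically many times, each time aiming at the remaining distance to the target.

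*Blocks.* Put $\ell_0=\tau+b/\epsilon$. Working backwards from the end, let $B_j$ be the longest next block with $\sigma_{B_j}^2\le\epsilon\ell_{j-1}$, and put $\ell_j=\ell_{j-1}+\sigma_{B_j}^2$. The blocks are nonempty since $\epsilon\ell_0\ge b$. Suppose $B_1,\dots,B_J$ exhaust the indices.

For $1\le j<J$, maximality gives $\ell_j\ge(1+\epsilon)\ell_{j-1}-b$. Hence $\ell_j\ge b/\epsilon+(1+\epsilon)^j\tau$ for $j<J$, and so
$$J\le1+\frac{\log(1+\sigma^2/\tau)}{\log(1+\epsilon)}.$$
Moreover,
$$\frac{\Delta+\alpha}{\log(1+\epsilon)}\le\kappa\Big(\Delta+\frac{\chi\epsilon}2\Big)\Big(\frac1\epsilon+\frac12\Big)=\kappa\gamma(\Delta).$$
Therefore $J(\Delta+\alpha)\le L$.

Put $\delta_j=\sqrt{2\kappa(1+\alpha)/\ell_{j-1}}$. Since $1-(1+\epsilon)^{-1/2}\ge\epsilon/4$, the choice of $\tau$ gives $\sum_j\delta_j\le\eta/2$. Define
$$\eta_j=\frac\eta2-\sum_{i\le j}\delta_i,\qquad T_j=\sum_{i\le j}S_{B_i},\qquad\Phi_j(\theta)=\frac{\ell_0}{2\kappa}(\theta-\theta_0)^2+\sum_{i\le j}\Lambda_{B_i}(\theta).$$
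Note that $\Phi_j''\ge\ell_j/\kappa$ for $|\theta-\theta_0|\le\eta$.

*Induction.* We prove that, for $|\theta-\theta_0|\le\eta_j$ and $x=\Phi_j'(\theta)$, conditionally on any history preceding $B_j$,
$$\mathsf P\{|T_j-x|\le w\}\ge\exp\big(\Phi_j(\theta)-\theta x-\theta_0w-j(\Delta+\alpha)\big).\tag{4}$$
The case $j=J$, $\theta=\theta_0$ proves the lemma.

For $j=0$, we have $|x|\le w$, so the left side is one. Also $\Phi_0(\theta)-\theta x\le-\theta_0x\le\theta_0w$, which gives (4).

For $j\ge1$, put
$$\xi=S_{B_j}-\Lambda_{B_j}'(\theta),\qquad q=\frac{\kappa\xi^2}{2\ell_{j-1}},\qquad x'=x-S_{B_j}=\Phi_{j-1}'(\theta)-\xi .$$
If $q\le1+\alpha$, then $\kappa|\xi|/\ell_{j-1}\le\delta_j$. Thus $x'=\Phi_{j-1}'(\theta')$ for some $\theta'$ with $|\theta'-\theta|\le\delta_j$. Strong convexity gives
$$\Phi_{j-1}(\theta')-\theta'x'\ge\Phi_{j-1}(\theta)-\theta x'+(\theta'-\theta)\xi+\frac{\ell_{j-1}}{2\kappa}(\theta'-\theta)^2\ge\Phi_{j-1}(\theta)-\theta x'-q .$$
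Apply the induction hypothesis at $\theta'$. It remains to prove
$$\mathsf E\big[e^{\theta S_{B_j}}e^{-q}\mathbf 1\{q\le1+\alpha\}\big]\ge e^{\Lambda_{B_j}(\theta)-\Delta-\alpha}.\tag{5}$$

Let $\mathsf E_\theta$ refer to the conditional law tilted by $e^{\theta S_{B_j}}$. By (2),
$$\mathsf E_\theta e^{u\xi}\le e^{2\Delta+\epsilon\ell_{j-1}u^2/2}\qquad(|u|\le\eta/2).$$
Since $\epsilon\tau\eta^2/4\ge16\chi\ge2(1+2\Delta)$, Lemma 1 applies and gives $\mathsf E_\theta\xi^2\le\chi\epsilon\ell_{j-1}$. That is, $\mathsf E_\theta q\le\alpha$. The tangent to $e^{-q}$ at $\alpha$ is negative beyond $1+\alpha$, so
$$e^{-q}\mathbf 1\{q\le1+\alpha\}\ge e^{-\alpha}(1+\alpha-q).$$
The tilted expectation of the left side is therefore at least $e^{-\alpha}$. Together with (2), this proves (5). ∎

## IV. $n$-fold Markovian Conditional Additive Channel

### A. Formulation

Let $\mathcal X$ be an abelian group and $R=\log|\mathcal X|$. The message $M^k$ and the noise $(X^n,Z^n)$ are independent chains with transition matrices $W_{\rm s}$ and $W_{\rm c}$. On input $\tilde x^n$, the receiver observes $(\tilde x^n+X^n,Z^n)$. We write $\mathrm P_{\rm j}(k,n)$ for the minimum average error probability.

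In this section the states at time zero are fixed and known. Revealing them can only reduce the error, so Theorem 2 also holds for random initial states.

Let $Q(z^n)=\prod_iV(z_i|z_{i-1})$, and put
$$S=\log\frac{Q(Z^n)}{P(M^k)P(X^n,Z^n)},\qquad\Lambda=k\phi_{\rm s}+n\phi_{\rm c},$$
$$G(\theta)=\frac{\theta nR-\Lambda(\theta)}{1-\theta},\qquad d(\theta)=\Lambda(\theta)+(1-\theta)\Lambda'(\theta)-nR .$$
Regard $S$ as a sum of $k$ source terms followed by $n$ noise terms.

**Lemma 4.** For every block and every history, $\big|\log\mathsf E[e^{\theta S_B}\mid\text{history}]-\Lambda_B(\theta)\big|\le\Delta(\theta)$.

*Proof.* Within one chain, the eigenvector equation gives
$$\mathsf E[e^{\theta S_B}v(\text{last state of }B)\mid\text{history}]=e^{\Lambda_B(\theta)}v(\text{state preceding }B).$$
Bound $v$ by its maximum and minimum, as in [3, Lemma 6.1]. For a block meeting both chains, use independence. ∎

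We call the system regular if this sequence is regular. Each of $\phi_{\rm s}''$ and $\phi_{\rm c}''$ is either identically zero or everywhere positive [3, Lemma 3.1]. Hence every system with $\Lambda''>0$ is regular, for any positive $\Delta\ge\max_{|\theta-\theta_0|\le\eta}\Delta(\theta)$. By taking $\eta$ small, we can make $\kappa$ arbitrarily close to one. At a fixed coding rate, $\sigma^2$ is proportional to $n$.

### B. Finite-length bound

**Theorem 1 (Direct Bound).** Suppose that Assumption 2 holds, $0<\theta_0<1/2$ and $V=V_{\theta_0}$. If the system is regular at $\theta_0$ with $\eta\le\min\{\theta_0,1-2\theta_0\}$, then
$$-\log\mathrm P_{\rm j}(k,n)\ge G(\theta_0)+\beta\log\frac{\sigma^2}{2m_0}-2\Delta .$$

*Proof.* For every $z^n$,
$$\sum_{m^k,x^n}\big(P(m^k)P(x^n,z^n)\big)^{1-\theta_0}\le e^{\Lambda(\theta_0)+\Delta}Q(z^n)^{1-\theta_0}.\tag{6}$$
For the source factor, and for the noise factor when $|\mathcal Z|=1$, this follows from the proof of Lemma 4. Otherwise the noise factor equals
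$$\prod_iK_{\theta_0}(z_i|z_{i-1})^{1-\theta_0}=\big(\nu^nQ(z^n)r(z_0)/r(z_n)\big)^{1-\theta_0},$$
and (1) applies.

Use independent uniform codewords and maximum a posteriori decoding. The noise implied by each competing codeword is uniform. The union bound, Markov's inequality with power $1-\theta_0$, and (6) give
$$\mathrm P_{\rm j}(k,n)\le e^\Delta\,\mathsf E\min\{1,e^{(1-\theta_0)(S-x)}\},\qquad x=\frac{nR-\Lambda(\theta_0)}{1-\theta_0}.$$
Now $\min\{1,e^{(1-\theta_0)z}\}\le e^{\theta_0z-\eta|z|}$ and $\theta_0x-\Lambda(\theta_0)=G(\theta_0)$. Lemma 2 completes the proof. ∎

**Theorem 2 (Converse Bound).** Let $V$ be any matrix as in Section II. Suppose that the system is regular at $\theta_0\in(0,1)$ and that $d(\theta_0)\ge(1+\theta_0)w+L+\log2$. Then
$$-\log\mathrm P_{\rm j}(k,n)\le G(\theta_0)+\frac{d(\theta_0)}{1-\theta_0}.$$

*Proof.* The single-shot converse [1, Lemma 7] states that
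$$\mathrm P_{\rm j}(k,n)\ge\mathsf P\{S\ge x\}-e^{nR-x}$$
for every $x$. Take $x=\Lambda'(\theta_0)-w$. By the hypothesis on $d(\theta_0)$, the subtracted term is at most half of the lower bound in Lemma 3. Hence
$$-\log\mathrm P_{\rm j}(k,n)\le\theta_0\Lambda'(\theta_0)-\Lambda(\theta_0)+\theta_0w+L+\log2 .$$
The first two terms equal $G(\theta_0)+\theta_0d(\theta_0)/(1-\theta_0)$. The remaining terms sum to at most $d(\theta_0)$. ∎

The cost of evaluating either bound does not depend on $n$. We have not optimized the constants, and the bounds of [1] may be numerically better at short lengths.

### C. Large deviation bounds

Under Assumption 2, the exponent of [1, Theorem 8] at rate $k/n$ is given by
$$nE=\sup_{0<\theta<1}\frac{\theta}{1-\theta}\Big(nR-kH^{W_{\rm s}}_{1-\theta}(M)-nH^{W_{\rm c},\uparrow}_{1-\theta}(X|Z)\Big).\tag{7}$$
The rate is above the critical rate when the supremum is attained at some $\theta_*\in(0,1/2)$.

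**Corollary 1.** Suppose that this is so, and that the hypotheses of Theorem 1 hold at $\theta_*$. There is $C=C(\eta,\Delta,\kappa,b)$ such that, whenever $\sigma^2\ge C$,
$$\beta\log\sigma^2-C\le-\log\mathrm P_{\rm j}(k,n)-nE\le\frac{\kappa\gamma(\Delta)}{1-\theta_*}\log\sigma^2+C .$$

*Proof.* The function $G$ dominates the objective in (7) and touches it at $\theta_*$. Thus $G(\theta_*)=nE$ and $G'(\theta_*)=0$. Theorem 1 gives the first inequality.

Since $G'=-d/(1-\theta)^2$, we have $d(\theta_*)=0$. On $[\theta_*,\theta_*+\eta/2]$, the system is regular with radius $\eta/2$, and $d'=(1-\theta)\Lambda''\ge\sigma^2/(2\kappa)$. Hence the condition of Theorem 2 holds with equality at some
$$\theta_0=\theta_*+O(\sigma^{-2}\log\sigma^2).$$
At that point $G(\theta_0)\le nE$ and $d(\theta_0)=\kappa\gamma(\Delta)\log\sigma^2+O(1)$. ∎

**Remark 1.** As $\Delta\to0$ and $\kappa\to1$, the upper coefficient tends to $1/(2(1-\theta_*))$. This is the true value for the binary symmetric channel [10].

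## V. Example: Markovian Erasure Channels

### A. Formulation

Let $W$ be an irreducible aperiodic transition matrix on $\mathcal Z$, and let $e:\mathcal Z\to\{0,1\}$. The binary noise $X_t$ is uniform when $e(Z_t)=1$ and zero otherwise. This is an erasure channel satisfying Assumption 2. To make $W_{\rm c}$ irreducible on all of $\mathcal X\times\mathcal Z$, one can append a fair coin to the state and use it as the unerased noise. Nothing below changes.

Let $\lambda_s$ and $u_s$ be the Perron–Frobenius eigenvalue and eigenvector of $W(z|z')\exp(s\,e(z))$.

**Definition 3.** The class $\mathcal C(p,\Delta)$ consists of these channels, with any finite $\mathcal Z$ and any law of $Z_0$, for which
$$\lambda_s=1-p+pe^s,\qquad\operatorname{osc}u_s\le\Delta\qquad\text{for all real }s.$$

For $V=V_{\theta'}$, put $s=\theta\log2/(1-\theta')$ and $s'=\theta'\log2/(1-\theta')$. Substitution gives
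$$e^{\phi_{\rm c}(\theta)}=\lambda_s/\lambda_{s'}^\theta,\qquad v_{{\rm c},\theta}=u_s/u_{s'}^\theta .$$
The marginal choice $V=W$ is the case $\theta'=0$. Thus the lower, upper and two-parameter Rényi entropy rates of [1] all equal those of the memoryless channel with erasure probability $p$. For a uniform source, we also have $\Delta(\theta)\le2\Delta$ when $|\theta|<1$.

Fix $p\in(1/3,1/2)$, and send $k=n/2$ uniform bits. Put
$$\rho=\log_2\frac{1-p}p\in(0,1),\qquad E=-\tfrac12\log\big(4p(1-p)\big).$$
The rate is above the critical rate, and $E$ is the exponent. With $n$ ranging over even integers, define
$$\gamma_{\max}(\Delta)=\limsup_n\sup_{\mathcal C(p,\Delta)}\frac{-\log\mathrm P_{\rm j}-nE}{\log n},\qquad\gamma_{\min}(\Delta)=\liminf_n\inf_{\mathcal C(p,\Delta)}\frac{-\log\mathrm P_{\rm j}-nE}{\log n}.$$
For the memoryless channel, the quotient tends to $1/2$ [10].

**Theorem 3.** There are absolute constants $c,C>0$ such that, for every $p\in(1/3,1/2)$ and $\Delta>0$,
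$$\tfrac12+c\Delta\le\gamma_{\max}(\Delta)\le\tfrac12\big(\sqrt{1+\Delta}+2\sqrt\Delta\big)^2,$$
$$e^{-514(1+3\Delta)}\le\gamma_{\min}(\Delta)\le\min\{\tfrac12,\,Ce^{-\Delta/2}\}.$$
The same inequalities hold if the class is restricted to stationary channels, or to channels with a fixed initial state.

The proof occupies the next four subsections.

### B. Bounds for the whole class

Put $\omega_t=2e(Z_t)-1$ and $Y_t=\omega_1+\dots+\omega_t$. Then
$$\tfrac12\mathsf P\{Y_n\ge2\}\le\mathrm P_{\rm j}\le\mathsf E\min\{1,2^{Y_n/2}\}.\tag{8}$$
The left inequality holds because fewer than $k$ bits survive when $Y_n\ge2$. The right inequality is the random coding union bound.

Condition on $Z_0$. As in Lemma 4, the erasure indicators are regular near $s_*=\rho\log2$, with $\phi_i(s)=\phi(s)=\log\lambda_s$ and $b_i=1/4$. We have
$$\phi'(s_*)=\tfrac12,\qquad\phi''(s_*)=\tfrac14,\qquad s_*/2-\phi(s_*)=E.$$

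Apply Lemma 3 at the point $s=s_*+O(1/n)$ where $n\phi'(s)=n/2+1+w$. With (8), this gives $\gamma_{\max}\le\kappa\gamma(\Delta)$. Next apply Lemma 2 at $s_*$, with $x=n/2$ and $\eta\le\min\{s_*,\log2-s_*\}$. This gives $\gamma_{\min}\ge\beta$. Letting $\eta\to0$, so that $\kappa\to1$, proves two of the four inequalities.

### C. Construction of the chains

Let $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to independent signs with mean $\mu\in(-1,1)$. Put $\mu_0=2p-1<0$. On words of length $n$,
$$\mathbb P_{\mu_0}=e^{-nE}\,2^{-\rho Y_n/2}\,\mathbb P_0.\tag{9}$$

For a positive function $f$ on $\{\pm1\}^n$, write $h_\mu(\omega^t)=\mathbb E_\mu[f\mid\omega^t]$. Call $f$ *balanced* if
$$h_\mu(\omega^t)\le e^{\Delta/2}h_{\mu'}(\omega^t)\qquad\text{for all prefixes and all }\mu,\mu'.$$
Call a quantity *negligible* if it decays faster than every power of $n$. Put $m=\lceil\log^2n\rceil$.

**Lemma 5.** Suppose that $f$ is balanced and $\max f\le n^{O(1)}\mathbb E_{\mu_0}f$. Then some chain in $\mathcal C(p,\Delta)$ has a set of *waiting states* with the following properties.

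1. The other states have negligible total stationary probability.
2. From any waiting state, the first $n$ signs have density
$$g=h_{\mu_0}(\omega_{T+1},\dots,\omega_n)/\mathbb E_{\mu_0}f$$
with respect to $\mathbb P_{\mu_0}$. Here $T$ is a stopping time, and $\mathbb P_0\{T>2m\}$ is negligible, uniformly in the starting state. The prefix is empty if $T\ge n$.

*Proof.* Scale $f$ so that $\max f=(1-e^{-\Delta/2})/2$. We use three types of words. Types 1 and 2 have length $n$ and weights $f_1=f$ and $f_2=1/2-f$. Type 3 has length one and weight $f_3=1/2$. All three weights are balanced. Their conditional expectations $h^i_\mu$ satisfy
$$h^1_\mu(\emptyset)+h^2_\mu(\emptyset)+h^3_\mu(\emptyset)=1\qquad\text{for every }\mu.\tag{10}$$

The chain repeats the following steps.

- Draw type $i$ with probability $h^i_{\mu_0}(\emptyset)$.
- If $i=1$, wait first. That is, emit batches of $m$ independent signs of mean $\mu_0$, until a batch has sum at least $\mu_0m/2$.
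- Emit a word of type $i$. After the prefix $\omega^t$, the next sign is $\omega$ with probability $\mathbb P_{\mu_0}(\omega)\,h^i_{\mu_0}(\omega^t\omega)/h^i_{\mu_0}(\omega^t)$.

Each transition emits one sign, and a new type is drawn in the transition that completes a word. The state records the last sign, the type, whether the chain is waiting, and the unfinished word or batch. The chain is irreducible on its reachable states, and type 3 makes it aperiodic.

Given $s$, define $\mu$ by $\mathbb P_{\mu_0}(\omega)e^{s(1+\omega)/2}=(1-p+pe^s)\mathbb P_\mu(\omega)$. Set
$$u_s=h^i_\mu(\omega^t)/h^i_{\mu_0}(\omega^t)$$
inside a word, and $u_s=h^1_\mu(\emptyset)/h^1_{\mu_0}(\emptyset)$ at waiting states.

We check the eigenvector equation with eigenvalue $1-p+pe^s$. While the chain waits, $u_s$ does not change. Inside a word, the equation is the martingale property of $h^i_\mu$. At a completed word, $h^i_\mu/h^i_{\mu_0}=1$, and by (10) the average of $u_s$ over the next type is also one. Thus $u_s$ is the Perron–Frobenius eigenvector. Balance gives $|\log u_s|\le\Delta/2$, so the chain belongs to $\mathcal C(p,\Delta)$.

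Between successive draws of type 1, the mean time spent inside words is at most $n/h^1_{\mu_0}(\emptyset)=n^{O(1)}$. By Hoeffding's inequality, the mean waiting time is at least $e^{\mu_0^2m/8}$. The renewal-reward theorem gives property 1.

Let $T$ be the end of the initial wait. The formula for $g$ follows by telescoping. Under $\mathbb P_0$, the first full batch fails to end the wait with probability at most $e^{-\mu_0^2m/8}$. This gives property 2. ∎

In what follows, $n=4^J$ and $t_j=n-4^j$. We call $t_j$ checkpoint $j$. Later checkpoints have smaller indices.

### D. Limit of the converse bound

Fix $a>0$, and put $\Gamma=1+4\sqrt{1+a}$. Let $j_0=j_0(a)$ be sufficiently large. For $j_0\le j<J$, say that checkpoint $j$ is a *hit* if $|Y_{t_j}|\le\Gamma2^j$. Let $H$ count the hits, and set
$$f=e^{-aH}.$$
A walk of any drift can avoid most future hits. A walk conditioned to end near zero typically collects order $\log n$ of them.

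*Step 1: $f$ is balanced.* Let $H'$ count the hits strictly after a given prefix. We claim that, for every prefix and every $\mu$,
$$\mathbb P_\mu\{H'\le2\mid\text{prefix}\}\ge\pi:=\tfrac14\Pr\{N(0,1)\ge3\Gamma\}.\tag{11}$$

Suppose first that $|\mu|>1/2$. Future hits at $i<j$ force
$$|Y_{t_i}-Y_{t_j}|\le2\Gamma2^j\le4^j/8.$$
The mean of this increment has modulus at least $3\cdot4^j/8$. By Chebyshev's inequality, the probability is at most $16\cdot4^{-j}$. For large $j_0$, the sum over all pairs is at most $1/2$, which proves (11).

Now suppose that $|\mu|\le1/2$. Let $j$ be the first future checkpoint; we may assume that it exists and that $j>j_0$. Consider the martingale $U_t=Y_t+\mu(n-t)$, and put $D=\Gamma2^{j-1}$. Its increment from $t_j$ to $t_{j-1}$ has standard deviation at least $\frac32\,2^{j-1}$. For large $j_0$, the Berry–Esseen theorem shows that this increment is at least $4D$ in either prescribed direction with probability at least $2\pi$. Hence $U:=U_{t_{j-1}}$ satisfies $|U|\ge4D$ with probability at least $2\pi$.

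By Kolmogorov's inequality, the martingale then stays within $D$ of $U$ with conditional probability at least $1-\Gamma^{-2}\ge1/2$. On these two events, a hit at $i<j$ implies
$$|U-\mu4^i|\le2D\le|U|/2 .$$
This holds for at most one $i$. Thus $H'\le2$, and (11) follows.

For $a\ge1$, (11) gives $\mathbb E_\mu e^{-aH'}\ge\pi e^{-2a}\ge e^{-C_1a}$, with $C_1$ absolute. For $a\le1$, the number $\pi$ is bounded below by an absolute constant. Reapplying (11) after every third hit gives $\mathbb E_\mu H'\le3/\pi$, so Jensen's inequality gives the same estimate after enlarging $C_1$.

Therefore $h_\mu$ lies between $e^{-C_1a}$ and $1$ times the weight of the past hits. Choose $a=\Delta/(2C_1)$. Then $f$ is balanced and $\mathbb E_{\mu_0}f\ge e^{-\Delta/2}$, so Lemma 5 applies.

*Step 2: walks ending near zero have small weight.* We show that
$$\mathbb E_0[f;\,Y_n=y]\le C(a)\,(1+|y|)^a\,n^{-1/2-a/3}.\tag{12}$$
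Let $j_1$ be the least $j\ge j_0$ with $2^j\ge|y|$, and put $J'=\max\{J-j_1,0\}$. Let $\Sigma_j$ be the sum of the last $4^j$ signs. For $j_1\le j<J$, define independent variables
$$\zeta_{j_1}=2^{-j_1}\Sigma_{j_1},\qquad\zeta_j=2^{-j}(\Sigma_j-\Sigma_{j-1})\quad(j>j_1).$$
Since $2^{-j}\Sigma_j=\sum_{i=j_1}^j2^{i-j}\zeta_i$, Young's convolution inequality gives $\sum_j4^{-j}\Sigma_j^2\le4\sum_j\zeta_j^2$.

On $\{Y_n=y\}$, a checkpoint $j\ge j_1$ that is not a hit satisfies $|\Sigma_j|>(\Gamma-1)2^j$. Hence
$$f\le\exp\Big(-aJ'+\frac a{4(1+a)}\sum_j\zeta_j^2\Big).$$
We have $\mathbb E_0e^{t\zeta_j}\le e^{t^2/2}$ for all $t$. Gaussian integration gives $\mathbb E_0e^{s\zeta_j^2}\le(1-2s)^{-1/2}\le e^{2s}$ for $0\le s\le1/4$. So the right side above has mean at most $e^{-aJ'/2}$.

That right side depends only on the last $n/4$ signs. Given those signs, $Y_n=y$ has probability $O(n^{-1/2})$. Finally, $e^{-aJ/2}\le n^{-a/3}$ and $e^{aj_1/2}\le C(a)(1+|y|)^a$. This proves (12).

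*Step 3: the error probability.* Start from a waiting state. We have $g\le e^{\Delta/2}$ and, by balance, $g\le e^\Delta h_0(\omega_{T+1},\dots,\omega_n)$. If $T\le2m$, the sum $\omega_{T+1}+\dots+\omega_{T+n}$ differs from $Y_n$ by at most $4m$. Consequently,
$$\mathbb E_0[g;\,Y_n=y]\le e^\Delta\,\mathbb E_0[f;\,|Y_n-y|\le4m]+e^{\Delta/2}\,\mathbb P_0\{T>2m\}.$$
The weights $2^{-\rho y/2}\min\{1,2^{y/2}\}$ decay exponentially in $|y|$. Thus (9) and (12) give
$$\mathsf E\min\{1,2^{Y_n/2}\}\le n^{-1/2-a/3+o(1)}e^{-nE}.$$

From any other state, this expectation is at most $\mathsf E2^{\rho Y_n/2}\le e^{\Delta-nE}$. Those states have negligible stationary probability, so the displayed estimate also holds for the stationary chain. By (8),
$$\gamma_{\max}(\Delta)\ge\frac12+\frac{\Delta}{6C_1}.$$

### E. Limit of the direct bound

We now reward walks that stay near zero. For $1\le j\le J$, let $A_j=\{|Y_{t_j}|\le2^j\}$. The event $A_J$ is certain. On $A_j$ with $j\ge2$,
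$$\pi_j:=\mathbb P_0(A_{j-1}\mid Y_{t_j})\ge c_0$$
for an absolute $c_0>0$. This follows from the central limit theorem for large $j$, and from positivity for the remaining $j$.

Put $D_j=\mathbf 1_{A_{j-1}}/\pi_j$ on $A_j$, and $D_j=0$ elsewhere. For $0<\delta\le1/2$, define
$$F_J=1,\qquad F_{j-1}=(1-\delta)F_jD_j,\qquad f=\sum_{j=1}^JF_j .$$
Then $1\le f\le n^{O(1)}$, and
$$\mathbb E_0F_j=(1-\delta)^{J-j}\ge4^{-\delta J}=n^{-\delta}.\tag{13}$$

*Step 1: $f$ is balanced.* Let $r_j(\mu)$ be the maximum of $\mathbb E_\mu[D_j\mid\omega^{t_j}]$ over all prefixes. By Pinsker's inequality, $\mathbb P_\mu$ and $\mathbb P_0$ differ by at most $|\mu|2^j$ in total variation on $4^j$ signs. Hence
$$r_j(\mu)\le1+|\mu|2^j/c_0.$$
On $A_j\cap A_{j-1}$, the increment between the two checkpoints has modulus at most $2^{j+1}$, whereas its mean is $\frac34\mu4^j$. By Chebyshev's inequality, $r_j(\mu)\le1$ once $|\mu|2^j\ge C_2$, for an absolute $C_2$. Summing a geometric series gives
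$$\prod_j\max\{1,r_j(\mu)\}\le e^{2C_2/c_0}\qquad\text{for every }\mu.$$

For a given prefix, let $j$ be the latest checkpoint it has reached. The sum $F=\sum_{i\ge j}F_i$ is then determined. Since $D_j\le1/c_0$, we have for $i<j$
$$\mathbb E_\mu[F_i\mid\text{prefix}]\le c_0^{-1}e^{2C_2/c_0}(1-\delta)^{j-i}F_j .$$
Therefore $F\le h_\mu\le(C_3/\delta)F$, with $C_3$ absolute.

Choose $\delta=C_3e^{-\Delta/2}$. If this exceeds $1/2$, the memoryless channel already gives the claimed bound. Otherwise $f$ is balanced, $\mathbb E_{\mu_0}f\le e^{\Delta/2}$, and Lemma 5 applies.

*Step 2: the error probability.* Start from a waiting state, and let $j$ be the least integer with $2^j\ge2m$. On $\{T\le2m\}$,
$$g\ge e^{-\Delta/2}F_j(\omega_{T+1},\dots,\omega_{T+t_j}).$$
When the right side is positive, $|Y_{T+t_j}|\le2^{j+1}$, and between $4^j/2$ and $4^j$ steps remain before time $n$. By the local limit theorem, $Y_n=2$ then has conditional $\mathbb P_0$-probability $\Omega(2^{-j})=\Omega(1/m)$.

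Combining this with (9) and (13) gives
$$\mathsf P\{Y_n=2\}\ge n^{-\delta-o(1)}e^{-nE}.$$
The waiting states have stationary probability $1-o(1)$, so the same holds for the stationary chain. By (8), $\gamma_{\min}(\Delta)\le C_3e^{-\Delta/2}$. This completes the proof of Theorem 3. ∎

**Remark 2.** Theorem 3 shows that the upper coefficient in Corollary 1 is optimal up to an absolute factor when $\kappa$ is bounded. It concerns bounds that see the chain only through its Rényi entropy rates and the size $\Delta$ of the correction terms. It does not determine the best constant in $\gamma_{\max}(\Delta)=\Theta(1+\Delta)$.
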